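# Correlation Clustering with Tight Global Weight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In min-disagreement correlation clustering, each pair of objects has a weight $w^+$, paid if the pair is separated, and a weight $w^-$, paid otherwise. Mandaglio, Tagarelli and Gullo showed that approximation guarantees for the probability constraint remain valid whenever the average $\mu$ of $w^++w^-$ is at least the *largest* gap $|w^+-w^-|$. We weaken this hypothesis in two ways. First, a factor $\alpha$ is preserved as soon as $\mu$ is at least the *mean of the largest $\frac{\alpha-1}{\alpha+1}$ fraction* of the gaps. This condition is also asymptotically necessary for every reweighting that treats the two weights symmetrically. Second, a factor strictly below 2 is achievable in polynomial time as soon as $\mu$ is at least the *$p$-th power mean* of the gaps, for any fixed $p>1$. The factor is $1.96$ for $p\ge 25/24$, and $2-\Omega(\sqrt{p-1})$ near $p=1$. Taking $p=1$, or relaxing either condition by a constant factor, makes the problem as hard as with arbitrary weights.

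## 1 Introduction

Correlation clustering [3] partitions objects on the basis of conflicting pairwise evidence. Each pair $e$ carries weights $w_e^+,w_e^-\ge0$, and we seek a partition that minimizes the weight of the evidence it contradicts. Arbitrary weights admit an $O(\log n)$-approximation on $n$ objects [6, 10], but no constant factor under the Unique Games Conjecture [7, 10], a proof of which has recently been announced [18]. Constant factors therefore call for assumptions on the weights.

**Local and global weight bounds.** The usual assumption is the *probability constraint*, $w_e^++w_e^-=1$ for every pair. It gives factor 5 with the linear-time Pivot algorithm [1], factor 3 in quadratic time [19], and factor $1.3865+\varepsilon$ in polynomial time [8, 13].

Mandaglio, Tagarelli and Gullo [17] replaced this local requirement with a global one. Let $\mu=avg^++avg^-$ be the average of $w_e^++w_e^-$ over all pairs, and let $\Delta_{max}$ be the largest *gap* $|w_e^+-w_e^-|$. Their main theorem says that every guarantee for the probability constraint carries over if
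$$\mu\ge\Delta_{max}.\tag{1}$$
The right-hand side is still determined by a single pair, so one outlier can void the guarantee.

**This work: averages on both sides of the bound.** Let $T_\theta$ be the mean of the largest $\theta$ fraction of the gaps, and let $\Delta_p$ be their $p$-th power mean. Neither exceeds $\Delta_{max}$, and both can be smaller by an unbounded factor. Suppose an $\alpha$-approximation is available under the probability constraint, and put $\theta=\frac{\alpha-1}{\alpha+1}$. Our guarantees compare with that of [17] as follows.

| Condition | Approximation factor | Reference |
|---|---|---|
| $\mu\ge\Delta_{max}$ | $\alpha$ | [17] |
| $\mu\ge T_\theta$ | $\alpha$ | Theorem 1 |
| $\mu\ge\Delta_p$, $p>1$ | $2-\min\{\frac1{25},\frac15\sqrt{1-1/p}\}$ | Theorem 2(a) |
| $\mu\ge\Delta_p$, $p>1$ | $\alpha+\frac{\alpha}{\theta(p-1)}$ | Theorem 2(b) |

**Benefits of the results.** On the practical side, Pivot keeps its factor 5 whenever $\mu$ is at least the mean of the top two thirds of the gaps.

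On the theoretical side, a few irregular pairs now need only a little compensation. Take a complete unweighted instance with $N$ pairs, delete $j$ pairs, and double the weight of $j$ others. Now raise both weights of some pairs equally, so that every clustering costs $B$ more. Condition (1) requires $B\ge N/2$, even for $j=1$. The condition $\mu\ge\Delta_2$ already holds for $B=j/2$.

**Contributions and outline.** Section 4 proves the guarantees in the table. Section 5 shows that the condition of Theorem 1 is asymptotically necessary for symmetric reweightings, that neither condition can be relaxed by a constant factor, and that the integrality gap behind Theorem 2(a) is $2-(p-1)^{\Theta(1)}$ as $p\to1$.

## 2 Related Work

**Weight bounds.** The closest work is [17], and we know of no earlier weakening of (1). Other constant-factor results constrain each pair or each triple. They cover extended weight ranges [20], asymmetric classification errors [15], and pseudometric weights, for which Fan, Lee and Lee [11] prove factor $2+\varepsilon$ and remark that it can be pushed below 2. Our conditions allow missing pairs and unbounded weight ratios, arranged arbitrarily.

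**The cluster LP.** This relaxation is due to Cao et al. [5]. Rounding it by sampling clusters, and mixing that rounding with a second one, are ideas from [5, 9]. García-Soriano and Schohn [13] solve it by approximate dual separation, and extend their separator to weights in a fixed positive range. Lemma 3 is a version of their result, which we prove only for completeness. The new steps are its extension to power-mean bounds and the rounding of Section 4.4. The cores used in that rounding play a role similar to the atoms of [9].

## 3 Problem Definition

*Problem 1 (Min-CC).* An instance $I$ consists of a set $V$ of $n$ vertices and weights $w_e^+,w_e^-\ge0$ on all $N=\binom n2$ pairs, with both weights zero on missing edges. Find a partition $\mathcal C$ of $V$ minimizing
$$obj(I,\mathcal C)=\sum_{e\text{ separated}}w_e^++\sum_{e\text{ joined}}w_e^-.$$

We write $OPT$ for the optimum and Min-PC-CC for the problem under the probability constraint. A random clustering is $\alpha$-approximate if its expected cost is at most $\alpha\,OPT$. We assume $\mu>0$.

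Call $e$ *positive* if $w_e^+>w_e^-$, and *negative* otherwise. Put $\delta_e=|w_e^+-w_e^-|$ and $B=\sum_e\min\{w_e^+,w_e^-\}$. Let $D(\mathcal C)$ consist of the separated positive pairs and the joined negative pairs. Writing $\delta(F)=\sum_{e\in F}\delta_e$, and similarly for other vectors, we have
$$obj(I,\mathcal C)=B+\delta(D(\mathcal C)),\qquad N\mu=2B+\sum_e\delta_e.\tag{2}$$
For $\lambda\ge0$ define
$$H(\lambda)=\sum_e(\delta_e-\lambda)_+,\qquad L(\lambda)=\sum_e(\lambda-\delta_e)_+.$$

**Definition 1 (Gap averages).** For $p\ge1$ and $0<\theta\le1$, let
$$\Delta_p=\Big(\frac1N\sum_e\delta_e^p\Big)^{1/p},\qquad T_\theta=\lambda_\theta+\frac{H(\lambda_\theta)}{\theta N},$$
where $\lambda_\theta$ is the $\lceil\theta N\rceil$-th largest gap.

Thus $T_\theta$ is the mean of the $\theta N$ largest gaps, the last one counted fractionally. It is also known as the conditional value-at-risk [21]. All our conditions are invariant under scaling the weights.

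## 4 Theoretical Results and Algorithms

We first analyze a reduction to Min-PC-CC (Sections 4.1–4.2), then solve and round a linear program (Sections 4.3–4.4). The main theorems and their algorithmic consequences follow (Sections 4.5–4.6).

### 4.1 Capped PC-reduction

**Definition 2.** For $\lambda>0$, the *capped instance* $I_\lambda$ has the same vertices as $I$ and weights
$$\tau_e^\pm=\tfrac12\Big(1\pm\operatorname{sgn}(w_e^+-w_e^-)\min\{1,\delta_e/\lambda\}\Big).$$

These weights are nonnegative and sum to one for every $\lambda$. For $\lambda\ge\Delta_{max}$ this is the reduction of [17], whose ratio $M/\gamma$ equals $\lambda$. A smaller $\lambda$ distorts the objective, and we charge the distortion to $B$.

### 4.2 Preserving the approximation factor

**Lemma 1.** Let $\alpha>1$, $\kappa\ge1$ and $\lambda>0$ satisfy
$$H(\kappa\lambda)+\tfrac{\kappa(\alpha-1)}2L(\lambda)\le(\kappa\alpha-1)B.\tag{3}$$
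Then every $\alpha$-approximate clustering $\mathcal C$ for $I_\lambda$ is $\kappa\alpha$-approximate for $I$.

*Proof.* Put $m_e=\min\{\delta_e,\lambda\}$, so that $\lambda\,obj(I_\lambda,\mathcal C)=L(\lambda)/2+m(D(\mathcal C))$. Comparing $\mathcal C$, on $I_\lambda$, with an optimal clustering of $I$ gives
$$\mathbb E\,m(D(\mathcal C))\le\tfrac{\alpha-1}2L(\lambda)+\alpha(OPT-B).$$
Since $\delta_e\le\kappa m_e+(\delta_e-\kappa\lambda)_+$, we obtain
$$\mathbb E\,obj(I,\mathcal C)\le B+H(\kappa\lambda)+\tfrac{\kappa(\alpha-1)}2L(\lambda)+\kappa\alpha(OPT-B).$$
By (3), this is at most $\kappa\alpha\,OPT$. ∎

The next lemma assigns to each pair a share of $B$ that grows as its gap moves away from $\mu$. For $p>1$ and $y\ge0$, define
$$\eta=1-\frac1p,\qquad \phi(y)=\frac{y^p}p-y+\eta,\qquad \psi(y)=y\ln y-y+1,$$
with $\psi(0)=1$. Note that $\psi\ge0$.

**Lemma 2.** We have $\phi\ge\eta\psi$. Moreover, if $\mu=1\ge\Delta_p$, then $2B\ge\sum_e\phi(\delta_e)\ge\eta\sum_e\psi(\delta_e)$.

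*Proof.* The first claim follows from $y^p=y\exp((p-1)\ln y)\ge y+(p-1)y\ln y$. For the second, $\Delta_p\le1$ gives $\sum_e(\delta_e^p/p+\eta)\le N$, while (2) gives $2B=N-\sum_e\delta_e$. ∎

### 4.3 Solving the cluster LP

A feasible solution of the *cluster LP* [5] assigns $z_S\ge0$ to each nonempty $S\subseteq V$, with $\sum_{S\ni v}z_S=1$ for all $v$. It defines the pseudometric
$$x_{uv}=1-\sum_{S\ni u,v}z_S=\tfrac12\sum_Sz_S\,|\mathbf 1_S(u)-\mathbf 1_S(v)|.$$
Put $\ell_e=x_e$ for positive pairs and $\ell_e=1-x_e$ for negative pairs. The objective is $val(z)=B+\sum_e\delta_e\ell_e$. Solutions are represented by their nonzero entries.

We use the following result of Arora, Karger and Karpinski [2]. Fix $W,\beta>0$, and consider a quadratic polynomial in $m$ binary variables whose quadratic and linear coefficients have absolute values at most $W$ and $Wm$, respectively. It can be minimized in polynomial time up to additive error $\beta m^2$.

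**Lemma 3 (after [13]).** Fix $W\ge1$ and $\varepsilon>0$. Given signs and weights $g_e\in[1,W]$ on all pairs, one can find in polynomial time a feasible $z$ with $\sum_eg_e\ell_e\le(1+\varepsilon)OPT_g$, where $OPT_g=\min_{\mathcal C}g(D(\mathcal C))$.

*Proof.* Choose $\zeta>0$ with $(1+\zeta)^2\le1+\varepsilon$. Let $c(S)$ be the weight of the negative pairs inside $S$ plus half the weight of the positive pairs leaving $S$. The LP minimizes $\sum_Sc(S)z_S$. Its dual maximizes $q(V)$ over $q\in\mathbb R^V$, subject to $q(S)\le c(S)$ for all $S$. We first build an oracle that finds a violated dual constraint whenever some $S$ has $q(S)>(1+\zeta)c(S)$.

Test the singletons first. We may then assume $b_v:=c(\{v\})-q_v\ge0$ for all $v$. With $a_e=-g_e$ on positive pairs and $a_e=g_e$ on negative pairs, we seek a set $X$ on which
$$f(X):=c(X)-q(X)=\sum_{v\in X}b_v+\sum_{e\subseteq X}a_e$$
is negative. Take an inclusion-minimal $S$ with $q(S)>(1+\zeta)c(S)$, and write $s=|S|$ and $c=c(S)$. Let $\Gamma(u)$ consist of $u$ and its positive neighbors. Then
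$$-Ws^2/2\le f(S)<-\zeta c,\qquad \sum_{u\in S}|\Gamma(u)\triangle S|\le2c.\tag{4}$$

*Case 1: $4Wc\le\zeta s^2$.* Some $A=\Gamma(u)$ has $k:=|A\triangle S|\le2c/s$. Put $h_v=f(A\triangle\{v\})-f(A)$. For every $k$-set $Y$, the value $f(A\triangle Y)$ is within $Wk^2/2$ of $f(A)+h(Y)$. Taking for $Y$ the $k$ vertices of smallest $h_v$ therefore gives
$$f(A\triangle Y)\le f(S)+Wk^2\le f(S)+\zeta c<0.$$
The oracle tries all $u$ and $k$.

*Case 2: $4Wc>\zeta s^2$.* Now $f(S)<-\xi s^2$, where $\xi=\zeta^2/(4W)$. For $v\in S$, minimality gives $c(S)<c(S\setminus\{v\})+c(\{v\})$, that is, $\sum_{u\in S\setminus\{v\}}a_{uv}<0$. Hence $|\Gamma(v)\cap S|\ge s/(2W)$.

Draw $r=\lceil2W\ln(6W/\xi)\rceil$ independent uniform vertices $u_i\in S$, and put $U=\bigcup_i\Gamma(u_i)$. Then $\mathbb E|S\setminus U|\le\xi s/(6W)$, and (4) gives $\mathbb E|U|\le rs(1+W/\zeta)$. By Markov's inequality, some outcome has both $|S\setminus U|\le\xi s/(2W)$ and $|U|\le Ks$, where $K=3r(1+W/\zeta)$. Each vertex deleted from $S$ raises $f$ by at most $Ws$, so
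$$f(S\cap U)<-\xi s^2/2\le-\xi|U|^2/(2K^2).$$
A vertex with $b_v>W|U|$ lies in no minimizer of $f$ over subsets of $U$, so its variable can be replaced by a dummy. The algorithm of [2], with $\beta=\xi/(2K^2)$, then finds a set with $f<0$. The oracle tries all $n^r$ tuples $(u_i)$.

It remains to recover $z$. If $OPT_g=0$, the connected components of the positive pairs are an optimal clustering. Otherwise $1\le OPT_g\le WN$. For $Z=1,1+\zeta,(1+\zeta)^2,\dots$, run the ellipsoid method [14] on the dual constraints together with $q(V)\ge Z$. If it reaches a point with $q(V)\ge Z$ at which the oracle finds no violation, move to the next $Z$. In that event $Z\le(1+\zeta)OPT_g$, by summing $q(S)\le(1+\zeta)c(S)$ over an optimal clustering.

Thus, for some $Z\le(1+\zeta)^2OPT_g$, the method certifies infeasibility using polynomially many sets. By duality, the primal restricted to these sets and the singletons has value below $Z$. We solve that restricted LP. ∎

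**Lemma 4.** Fix $p>1$ and $\varepsilon>0$. If $\mu\ge\Delta_p$, a feasible $z$ with $val(z)\le(1+\varepsilon)OPT$ can be found in polynomial time.

*Proof.* Scale so that $\mu=1$, and choose $\zeta>0$ with $(1+\zeta)^2\le1+\varepsilon$. Let $g_e$ be the point of $[1/R,R]$ nearest to $\delta_e$. For $y>R$ we have $\psi(y)\ge y(\ln R-1)$. For $y<1/R$ we have $\psi(y)\ge\psi(1/R)$, which tends to 1 as $R$ grows. A large enough constant $R=R(p,\zeta)$ therefore ensures $|g_e-\delta_e|\le\frac12\zeta\eta\,\psi(\delta_e)$ for all $e$. By Lemma 2, $\sum_e|g_e-\delta_e|\le\zeta B$.

Apply Lemma 3 to the weights $Rg_e$, with $W=R^2$ and accuracy $\zeta$. Then
$$val(z)\le B+\zeta B+(1+\zeta)(OPT-B+\zeta B)\le(1+\zeta)^2OPT.\qquad∎$$

### 4.4 Rounding the cluster LP

The procedure **Sample** [5] repeatedly draws a set $S$ with probability proportional to $z_S$, and makes its unclustered vertices a cluster. The first drawn set that meets a pair $e$ decides its fate. Hence $e$ is separated with probability $2x_e/(1+x_e)$, and joined with probability at most $1-x_e$. The loss approaches 2 only on positive pairs with small $x_e$. We design a second procedure to protect such pairs.

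Call a pair *short* if $x_e\le\frac16$, and *medium* if $\frac16<x_e\le\frac56$. Let
$$Sh(v)=\{u:x_{uv}\le\tfrac16\},\qquad Me(v)=\{u:\tfrac16<x_{uv}\le\tfrac56\}.$$
A vertex $v$ is *central* if $|Sh(v)|>|Me(v)|$. Let $F$ be the set of short pairs with a noncentral endpoint, and let $M$ be the set of medium pairs.

**Lemma 5.** We have $|F|\le2|M|$. Moreover, no two central vertices are at a distance in $(\frac13,\frac23]$.

*Proof.* Summing $|Sh(v)|\le|Me(v)|$ over the noncentral vertices gives the first claim. If $\frac13<x_{uv}\le\frac23$, the triangle inequality gives $Sh(v)\subseteq Me(u)$ and $Sh(u)\subseteq Me(v)$. Were both vertices central, we would have $|Sh(u)|>|Sh(v)|>|Sh(u)|$. ∎

It follows that being within distance $\frac13$ is an equivalence relation on the central vertices. We call its classes *cores*.

The procedure **Carve** draws one radius uniformly from $[0,\frac14]$. For each core, it forms a cluster of all vertices within that radius of the core. It then runs Sample on the remaining vertices. By Lemma 5, the carved clusters have diameter at most $\frac56$, and distinct ones are more than $\frac16$ apart.

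**Lemma 6.** Carve never separates a short pair outside $F$. It separates any pair $e$ with probability at most $6x_e$, and joins it with probability at most $6(1-x_e)$.

*Proof.* A short pair outside $F$ lies within a core. The separation bound needs proof only for short pairs, and these cannot meet two different carved clusters. The distance to the set of central vertices is 1-Lipschitz, so exactly one endpoint is carved with probability at most $4x_e$. Sample contributes at most $2x_e$ more. The joining bound needs proof only for $x_e>\frac56$, and such a pair can be joined only by Sample. ∎

Carve does not protect the pairs in $F$, so we charge them to the medium pairs. A medium pair with a large gap is rounded with room to spare. One with a small gap owns a large share of $B$, by Lemma 2. The next lemma combines these two savings.

**Lemma 7.** Let $\mu\ge\Delta_p$ and $0<t\le\min\{\frac1{40},\frac19\sqrt\eta\}$. Run Carve with probability $t$, and Sample otherwise. The expected cost is at most $(2-2t)\,val(z)$.

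*Proof.* Scale so that $\mu=1$. Let $\mathcal C$ be the output, and put $r_e=\Pr[e\in D(\mathcal C)]-(2-2t)\ell_e$. We claim that
$$r_e\le6t^2\ \text{ on }F,\qquad r_e\le-33t^2\ \text{ on }M,\qquad r_e\le0\ \text{ elsewhere}.\tag{5}$$

For a negative pair, Lemma 6 gives $r_e\le-(1-7t)\ell_e\le0$. If the pair is medium, then $\ell_e\ge\frac16$, so $r_e\le-\frac{33}{240}\le-33t^2$.

A short positive pair outside $F$ is separated with probability at most $2(1-t)x_e$, so $r_e\le0$. Every other positive pair satisfies
$$r_e\le6tx_e-\frac{2(1-t)x_e^2}{1+x_e}.$$
For $x_e\le\frac16$, this is at most $6tx_e-\frac32x_e^2\le6t^2$. For $x_e>\frac16$, it is at most $x_e\big(6t-\frac27(1-t)\big)\le-\frac3{140}\le-33t^2$. This proves (5).

The tangents to the convex function $\psi$ at $\mathrm e$ and $1/\mathrm e$, where $\mathrm e$ is Euler's number, give
$$y\le\psi(y)+\mathrm e-1,\qquad -y\le\psi(y)-(1-1/\mathrm e).$$
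Apply the first inequality on $F$ and the second on $M$:
$$\sum_e\delta_er_e\le33t^2\sum_e\psi(\delta_e)+t^2(1-1/\mathrm e)\big(6\mathrm e|F|-33|M|\big).$$
The last term is nonpositive, because $|F|\le2|M|$ and $12\mathrm e<33$. By Lemma 2, the first term is at most $66t^2B/\eta\le\frac{66}{81}B\le(1-2t)B$. The expected cost is therefore
$$B+(2-2t)\sum_e\delta_e\ell_e+\sum_e\delta_er_e\le(2-2t)\,val(z).\qquad∎$$

### 4.5 The global weight bounds

From now on $\alpha>1$ and $\theta=\frac{\alpha-1}{\alpha+1}$.

**Theorem 1.** Suppose $\mu\ge T_\theta$, and let $\lambda=\lambda_\theta$. If $\lambda>0$, every $\alpha$-approximate clustering for $I_\lambda$ is $\alpha$-approximate for $I$. If $\lambda=0$, every clustering is $\alpha$-approximate for $I$.

*Proof.* By (2), $N\mu=2B+N\lambda+H(\lambda)-L(\lambda)$. The hypothesis says that $N\mu\ge N\lambda+H(\lambda)/\theta$. Together they give
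$$2B-L(\lambda)\ge\Big(\frac1\theta-1\Big)H(\lambda)=\frac2{\alpha-1}H(\lambda).$$
This is (3) with $\kappa=1$, so Lemma 1 applies when $\lambda>0$. When $\lambda=0$, it reads $\sum_e\delta_e\le(\alpha-1)B$. Every clustering then costs at most $\alpha B\le\alpha\,OPT$. ∎

**Theorem 2.** Fix $p>1$, and consider instances with $\mu\ge\Delta_p$.

(a) A randomized algorithm with polynomial expected running time achieves factor $2-\min\{\frac1{25},\frac15\sqrt{1-1/p}\}$.

(b) Every $\alpha$-approximate clustering for $I_{\eta\mu}$ is $\big(\alpha+\frac{\alpha}{\theta(p-1)}\big)$-approximate for $I$.

*Proof.* (a) Choose a rational $t$ allowed by Lemma 7 with $2t>\min\{\frac1{25},\frac15\sqrt\eta\}$. Lemmas 4 and 7 give factor $(2-2t)(1+\varepsilon)$, which suffices for a small constant $\varepsilon$.

(b) Scale so that $\mu=1$, and set
$$\kappa=1+\frac1{\theta(p-1)},\qquad a=\frac2{\kappa\alpha-1},\qquad b=\frac{(\kappa-1)a}{1+a}=\frac{2(\kappa-1)}{\kappa\alpha+1}.$$
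Then
$$\ln(1+b)\ge\frac{2b}{2+b}=\frac{2}{\kappa(\alpha-1)(p-1)}\ge\frac a{p-1}\ge\frac{\ln(1+a)}{p-1}.$$
Hence $(1+a)^{1/\eta}\le(1+a)(1+b)=1+\kappa a$. Young's inequality now gives $(1+a)y\le y^p/p+\eta(1+\kappa a)$, that is, $a(y-\kappa\eta)\le\phi(y)$. We also have $\eta-y\le\phi(y)$ and $\phi\ge0$. At most one of $y-\kappa\eta$ and $\eta-y$ is positive, so
$$(y-\kappa\eta)_++\tfrac{\kappa(\alpha-1)}2(\eta-y)_+\le\tfrac{\kappa\alpha-1}2\phi(y).$$
Summing over the gaps and using Lemma 2 yields (3) with $\lambda=\eta$. Lemma 1 completes the proof. ∎

### 4.6 Algorithms

Theorems 1 and 2(b) use a Min-PC-CC algorithm as a black box. One computes the cap $\lambda$, builds $I_\lambda$, and runs the algorithm on it. The overhead is $O(n^2)$ arithmetic operations. Pivot reads only the signs, which capping preserves, so it can be run directly on $I$.

**Corollary 1.** The following expected factors hold.

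| Algorithm | Factor | Sufficient condition | Factor if $\mu\ge\Delta_p$ |
|---|---|---|---|
| Pivot [1] | $5$ | $\mu\ge T_{2/3}$ | $5+7.5/(p-1)$ |
| Ostovari–Zarei [19] | $3$ | $\mu\ge T_{1/2}$ | $3+6/(p-1)$ |
| García-Soriano–Schohn [13], via [8] | $1.387$ | $\mu\ge T_{0.16}$ | $1.387+8.6/(p-1)$ |

Any better factor for Min-PC-CC transfers in the same way.

## 5 Analysis of the Conditions

### 5.1 Necessity of the condition in Theorem 1

An *orientation* of an instance is obtained by exchanging $w_e^+$ and $w_e^-$ on some pairs. This changes neither $\mu$ nor any gap, so conditions such as (1) cannot distinguish orientations.

A *symmetric reweighting* outputs the weights $\tau_e^\pm=\frac12(1\pm\sigma_ed_e)$, where $\sigma_e=\operatorname{sgn}(w_e^+-w_e^-)$. The numbers $d_e\in[-1,1]$ may depend arbitrarily on the instance, provided they are the same for all its orientations. The reduction of [17] and Definition 2 are examples. The following converse to Theorem 1 applies to every collection of weights.

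**Theorem 3.** Let $\varepsilon_n=5\sqrt{(\ln n)/n}$, and suppose $\mu<(1-\varepsilon_n/\theta)\,T_\theta$. For every symmetric reweighting, there are an orientation of $I$ and a clustering that is $\alpha$-approximate after reweighting but not before.

*Proof.* The hypothesis implies $\varepsilon_n<\theta$, and hence $n\ge3$. Put $h=4N\sqrt{(\ln n)/n}$ and $j=\lfloor\theta N-h\rfloor\ge(\theta-\varepsilon_n)N$. Let $K$ consist of $j$ pairs with the largest gaps. Then $\delta(K)\ge jT_\theta>\theta N\mu$.

Orient the pairs of $K$ so that $w_e^-\ge w_e^+$, and orient all other pairs by independent fair coins. For a clustering, let $\chi_e=1$ if $e$ is separated and $\chi_e=-1$ otherwise. Its reweighted cost is $\frac12\big(N+\sum_e\chi_e\sigma_ed_e\big)$. Hoeffding's inequality gives
$$\Pr\Big[\Big|\sum_{e\notin K}\chi_e\sigma_ed_e\Big|>h\Big]\le2\exp\Big(-\frac{h^2}{2N}\Big)\le2n^{-2n}.$$
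There are at most $n^n$ clusterings, so some orientation avoids this event for all of them. Reversing every pair outside $K$ preserves that property. We may thus also assume $\sum_{e\notin K}(w_e^--w_e^+)\ge0$.

Since $j+h\le\theta N$, all reweighted costs lie between $(1-\theta)N/2$ and $(1+\theta)N/2$. As $\frac{1+\theta}{1-\theta}=\alpha$, every clustering is $\alpha$-approximate after reweighting.

Before reweighting, $\sum_e(w_e^--w_e^+)>\theta N\mu$. The single cluster therefore costs more than $(1+\theta)N\mu/2$, while the singletons cost less than $(1-\theta)N\mu/2$. So the single cluster is not $\alpha$-approximate. ∎

### 5.2 Sharpness of the power-mean bound

By (2), every instance satisfies $\mu\ge\Delta_1$, so the case $p=1$ is the unrestricted problem. The multiplicative constant in the bound is also critical.

**Proposition 1.** Fix $p>1$ and $c>0$. On instances with $\mu\ge c\Delta_p$, Min-CC has a randomized polynomial-time approximation scheme if $c>1$, and is APX-hard if $c=1$. If $c<1$, a constant factor would imply the same factor for arbitrary weights. The last statement holds even under $\mu\ge c\Delta_{max}$.

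*Proof.* Let $c>1$ and scale so that $\mu=1$. Then $OPT\ge B\ge(1-1/c)N/2$, so an additive error of $\varepsilon N$, for arbitrarily small fixed $\varepsilon$, suffices. Capping the gaps at a constant $R$ changes each cost by at most $H(R)\le NR^{1-p}$. Merging the clusters of a solution at random into $k$ groups adds at most $N/k$ in expectation. For fixed $R$ and $k$, the cut decomposition of Frieze and Kannan [12] optimizes over partitions into at most $k$ parts up to any fixed multiple of $N$. Taking $R$ and $k$ large proves the claim.

The case $c=1$ includes the complete unweighted instances, which are APX-hard [6].

Let $c<1$ and take any instance. Add new vertices, and give every new pair the weights $w^+=0$ and $w^-=\Delta_{max}$. After $O_c(n)$ additions, the new pairs form at least a $c$ fraction of all pairs, so $\mu\ge c\Delta_{max}$. The new vertices cost nothing as singletons, and deleting them never raises the cost of a clustering. ∎

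### 5.3 The integrality gap near $p=1$

Lemma 7 bounds the integrality gap of the cluster LP by $2-\Omega(\sqrt{p-1})$ near $p=1$. A saving polynomial in $p-1$ is the most that this relaxation can give. The construction below extends the instance of [5], which uses $k=2$. Its analysis is related to the lower bound for correlated sampling in [4].

**Proposition 2.** As $p\to1$, the integrality gap on instances with $\mu\ge\Delta_p$ is at least $2-O\big(((p-1)\ln\frac1{p-1})^{1/4}\big)$.

*Proof.* Let $k\ge3$, $\beta=k^{-k}$ and $m=2k^{k+3}$. The vertices are the $n=\binom mk$ subsets of $[m]$ of size $k$. Two vertices form a positive pair if they share $k-1$ elements, so each has $d=k(m-k)$ positive neighbors. From $n\ge\binom m3$ we get $\beta n/2\ge km\ge d+1$.

Give the negative pairs gap 1 and the positive pairs gap $W=\beta n/(2d)\ge1$. The positive gaps sum to $P=\beta n^2/4$. Set the smaller weight of every pair to $(\Delta_p-\Delta_1)/2$, so that $\mu=\Delta_p$. Since $\Delta_p\le\Delta_p^p/p+\eta$ and $\phi(1)=0$,
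$$2B\le\sum_e\phi(\delta_e)\le P(W^{p-1}-1).$$
We have $\ln W\le k\ln m=O(k^2\ln k)$. We can therefore choose $k=\Theta\big(((p-1)\ln\frac1{p-1})^{-1/4}\big)$ with $(p-1)\ln W\le1/k^2$. Then $B\le P/k^2$.

*A fractional solution.* For each $i\in[m]$, give mass $1/k$ to the set of vertices containing $i$. The positive pairs contribute $P/k$. The negative pairs contribute at most $\frac m{2k}(nk/m)^2=P/k^2$. Thus $val(z)\le P/k+2P/k^2$.

*Integral solutions.* A *cell* consists of the $k+1$ vertices contained in a $(k+1)$-subset of $[m]$. Each positive pair lies in exactly one cell, and each vertex lies in $m-k$ cells. A cluster $X$ therefore contains at most $|X|\frac{m-k}{k+1}$ of the $n\frac{m-k}{k+1}$ cells.

Write $|X|=\binom yk$ with $y\ge k$ real. By Lovász's form of the Kruskal–Katona theorem [16], $X$ contains at most $\binom y{k+1}=|X|\frac{y-k}{k+1}$ cells. If $|X|\le\beta n$, then $\frac{y-k}{m-k}\le(|X|/n)^{1/k}\le1/k$.

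Suppose the clusters larger than $\beta n$ hold $\nu n$ vertices in total. By the preceding bounds, at most a $\nu+1/k$ fraction of the cells are unsplit. A split cell has at least $k$ of its $\binom{k+1}2$ pairs separated. Each vertex in a large cluster is joined to at least $\beta n/2$ negative neighbors. The clustering thus costs at least
$$\frac{2P}{k+1}\Big(1-\frac1k-\nu\Big)+\nu P\ge\frac{2P(k-1)}{k(k+1)}.$$
Dividing by $val(z)$ gives $2-O(1/k)$. ∎

## 6 Conclusions

The largest gap in the bound of [17] can be replaced by an average. The mean of the top $\frac{\alpha-1}{\alpha+1}$ fraction is the asymptotically exact threshold for transferring a factor $\alpha$ by symmetric reweighting. Every power mean of fixed order above one gives a factor below 2.

The algorithm of Theorem 2(a) has a large polynomial running time, and a practical version remains to be found. It is also open to close the distance between the exponents $1/2$ and $1/4$ in Section 5.3, and to match that integrality gap by a hardness result.
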